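# The Value of Exactly Optimal Subdata for Every Optimality Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficiency of $n$ points selected from $N$ is defined relative to the best possible selection, which is NP-hard to find. Approximate design theory determines the value of that selection when $n$ is much larger than the number $p$ of features, but leaves a gap otherwise. We determine it asymptotically for linear regression with normal features, for every monotone homogeneous criterion and for $p$ anywhere from $1$ to $n-1$. Under mild growth conditions, the optimal value is equivalent to the $1/\binom Nn$ quantile of the criterion for a simple random sample. The overlapping subsets of one dataset are therefore as good as $\binom Nn$ independent samples. For determinant criteria this gives an explicit formula. We use it to show that, when $n$, $p$ and $\log N$ are comparable, no subdata drawn from the support of the optimal bounded approximate design is nearly optimal. Our upper bound on the $D$-efficiency of such subdata can be arbitrarily close to $1/e$.

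## 1 Introduction

Subdata selection is used when a dataset is too large to analyze in full, or when responses are too expensive to collect for all of its points. The information-based approach (Wang, Yang and Stufken, 2019) retains $n$ of the $N$ points so as to optimize a function of the information matrix. Every method of this kind is ultimately measured against the optimal subdata, whose criterion value is usually unknown.

Several approaches give information about this value. Bounded approximate designs (Sahm and Schwabe, 2001; Pronzato and Wang, 2021) describe the limit in which the number $p$ of features is fixed. For elliptical features, the $D$-optimal design then retains the points with the largest Mahalanobis distance (Glemser and Schwabe, 2023). Rounding algorithms come within a factor $1+\varepsilon$ of the approximate optimum once $n$ is of order $p/\varepsilon^2$ for a broad class of convex criteria (Allen-Zhu et al., 2021), and of order $p/\varepsilon$ for $D$- and $A$-optimality (Lau and Zhou, 2022). For saturated $D$-optimal designs the known factor is $e$ (Nikolov, 2015). Mixed-integer methods solve individual instances of moderate size (Sagnol and Harman, 2015). In probability, large deviations are known for the volume of a single normal simplex (Grote, Kabluchko and Thäle, 2019), and maxima over submatrices are known for particular statistics (Gamarnik and Li, 2018; Dong et al., 2026).

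Our starting point is Yang et al. (2026). They compute the optimal bounded approximate design on the observed points, keep the $n$ points of largest weight, and obtain lower and upper bounds for the efficiency of any subdata. The bounds nearly coincide in their main experiment, which has normal features, $p=10$ and $n=1000$. The first open issue in their discussion is that the bounds may separate in smaller problems, such as those that arise when labels are expensive.

This leads to three questions:

1. What is the value of the optimal subdata when $n$ need not be large relative to $p$?
2. How far is this value from the bound given by approximate design theory?
3. Is subdata taken from the optimal approximate design still nearly optimal?

Theorem 1 answers the first question for normal features and all criteria at once. These include criteria for part of the parameter vector, for prediction and for families of submodels. Theorem 2 addresses the other two for $D$-optimality when $n$, $p$ and $\log N$ are comparable. The optimal value is then separated by a constant factor both from the approximate bound and from all subdata in the support of the approximate design.

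Section 2 sets up the problem and Section 3 presents the results. Section 4 compares selection methods, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Preliminaries

Let $x_1,\ldots,x_N$ be independent $N_p(\mu,\Sigma)$ feature vectors, with $\Sigma$ positive definite. Responses follow the first-order linear model with an intercept and are not used for selection. Subdata is a set $S\subset\{1,\ldots,N\}$ of size $n>p$. Its normalized information matrix is
$$M(S)=\frac1n\sum_{i\in S}z_iz_i^T,\qquad z_i=(1,x_i^T)^T .$$

A *criterion* is a nonrandom function $\Phi$ from the positive definite matrices of order $p+1$ to $(0,\infty)$ such that
$$\Phi(M)\le\Phi(M')\ \text{ if } M\succeq M',\qquad \Phi(aM)=\Phi(M)/a\ \text{ for } a>0. \tag{1}$$
These properties imply continuity. We assume neither convexity nor differentiability. Examples are the $D$-criterion $\det(M)^{-1/(p+1)}$, the $A$-criterion $\operatorname{tr}M^{-1}$, the $E$-criterion, their versions for selected parameters, and the average or maximum prediction variance over a fixed bounded region.

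Write $\Phi(S)=\Phi(M(S))$, let $S_{\rm opt}$ minimize it, and put $\operatorname{Eff}(S)=\Phi(S_{\rm opt})/\Phi(S)$. A *bounded approximate design* has weights $0\le w_i\le 1/n$ that sum to one, and information matrix $\sum_i w_iz_iz_i^T$. If $\xi^*$ is an optimal such design, then $\Phi(\xi^*)/\Phi(S)$ is the lower bound for $\operatorname{Eff}(S)$ used by Yang et al. (2026).

Let $S_0$ be a simple random sample (SRS) of size $n$, and define
$$F(a)=P\{\Phi(S_0)\le a\},\qquad \varphi^*=\inf\Big\{a:\ \binom Nn F(a)\ge1\Big\}. \tag{2}$$
The quantile $\varphi^*$ involves one normal mean and one Wishart matrix, and no optimization over subsets. Throughout,
$$L=\log\binom Nn,\qquad \ell=\log\frac Nn,\qquad g=\frac n{n-p},$$
so that $n\ell\le L\le n(\ell+1)$. Limits are taken as $N\to\infty$, and $n$, $p$, $\mu$, $\Sigma$ and $\Phi$ may all depend on $N$.

## 3 Main results

### 3.1 The value of optimal subdata

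We need the full data to be large compared with the subdata.

**Assumption 1.** $\ \ell/(\log\log n+\log^2 g)\to\infty$ and $n/\log\log N\to\infty$.

The second condition only excludes full data of doubly exponential size. If $p/n$ stays away from one, the first condition holds for $N\ge n^{1+a}$ with any fixed $a>0$. For saturated subdata, where $n=p+1$, it holds when $\log N/\log^2n\to\infty$.

**Theorem 1.** *Under Assumption 1, for every $\varepsilon>0$,*
$$\sup_{\Phi,\mu,\Sigma}P\left\{\left|\frac{\Phi(S_{\rm opt})}{\varphi^*}-1\right|>\varepsilon\right\}\longrightarrow0,$$
*where $\Phi$ ranges over all criteria. Consequently $\operatorname{Eff}(S)=(1+o_P(1))\,\varphi^*/\Phi(S)$, simultaneously for all subdata $S$ of size $n$.*

**Remark 1.** By Lemma 3 in the appendix, the best of $\binom Nn$ *independent* samples of size $n$ also has value $(1+o_P(1))\varphi^*$. The overlap among the subsets of one dataset thus costs no efficiency in the limit.

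**Remark 2.** If $\Phi_1,\ldots,\Phi_k$ are criteria and $a_1,\ldots,a_k>0$ are targets, then $\max_j\Phi_j/a_j$ is a criterion. Theorem 1 therefore decides, up to a factor $1+o(1)$, whether one subdata set can meet any list of targets, such as one for each submodel. Since the best unnormalized value is equivalent to $\varphi^*/n$, it also tells us whether a proposed size $n$ can deliver a required precision.

**Remark 3.** For the variance of the $j$th slope, $\Phi(S_0)$ is distributed as $n(\Sigma^{-1})_{jj}/\chi^2_{n-p}$. Hence $\Phi(S_{\rm opt})=(1+o_P(1))(\Sigma^{-1})_{jj}/(2\ell)$. Optimal subdata loses nothing for the degrees of freedom spent on nuisance slopes, even when it is saturated.

### 3.2 Jointly bounded designs

That no subdata is much better than $\varphi^*$ is essentially a union bound. The work lies in showing that good subdata exists. For this we extend the notion of a bounded design from one point to all $n$ points jointly.

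Let $\pi$ be the standard normal law on $\mathbb R^p$. Call the law $Q$ of a random $n\times p$ matrix *$\kappa$-bounded* if the marginal law of every set $I$ of rows satisfies
$$Q_I\le\kappa^{|I|}\,\pi^{\otimes I}. \tag{3}$$
For $|I|=1$ and $\kappa=N/n$, this is the usual constraint on a bounded approximate design for the population. Imposing it for all $I$ makes the design realizable, at the price of a logarithmic factor in $N$.

**Lemma 1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, let $Q$ be $\kappa$-bounded, and let $\mathcal U$ be an open set with $Q(\mathcal U)>1/2$. With probability at least $1-2^{-k}$, a sample of $k\lceil C\kappa n\log n\rceil$ points from $\pi$ contains $n$ distinct points that, in some order, are the rows of a matrix in $\mathcal U$.*

Lemma 1 is a direct consequence of the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021). Theorem 1 can be read as a sharp form, for design problems, of the expectation-threshold principle of Kahn and Kalai (2007).

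Condition (3) consists of $2^n$ constraints. The next lemma enforces all of them by $n$ stopping rules, one for each row.

**Lemma 2.** *Let $B$ be a standard Brownian motion in the $n\times p$ matrices, let $T\le1$, and let $v$ be progressively measurable with $\int_0^T\|v_t\|_F^2dt<\infty$ almost surely. Denote rows by $B_i$ and $v_i$. For $\kappa>1$, put*
$$Z_i(t)=\exp\Big(\int_0^tv_i\cdot dB_i+\frac12\int_0^t|v_i|^2\Big),\qquad \tau_i=T\wedge\inf\{t:Z_i(t)=\kappa\}.$$
*Then the matrix with rows $B_i(1)+\int_0^{\tau_i}v_i\,dt$ has a $\kappa$-bounded law.*

We apply Lemma 2 to the drift of Föllmer (1985), which steers Brownian motion into a set of probability $e^{-L}$ at total cost about $L$; see also Lehec (2013). Stopping this drift at a level of the total likelihood ratio is an idea used by Eldan and Lee (2018). Here each row must keep within its own budget of about $L/n$.

The information matrix is unchanged by rotations of $\mathbb R^n$ that fix the intercept. This symmetry divides the cost evenly among the rows, except for the cost of a few very large singular values. Those are handled by an explicit exact design.

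### 3.3 Determinant criteria

Suppose that the last $s$ slopes are of interest, and let $\Phi(M)$ be the $s$th root of the determinant of the corresponding block of $M^{-1}$. Let $\Phi_0=\Phi(Ez_1z_1^T)$ and
$$H^*=\inf_{t>0}\frac1t\log\left\{\binom Nn\prod_{j=p-s+1}^{p}\Big(\frac2n\Big)^{t}\,\frac{\Gamma\big(\frac{n-j}2+t\big)}{\Gamma\big(\frac{n-j}2\big)}\right\}.$$

**Corollary 1.** *Under Assumption 1, for any $1\le s\le p$,*
$$\Phi(S_{\rm opt})=(1+o_P(1))\,\Phi_0\,e^{-H^*/s}.$$
*For the full $D$-criterion, the same holds with $s=p$ in the definition of $H^*$ and with exponent $-H^*/(p+1)$.*

For $n=p+1$, this gives the asymptotic $p$th root of the volume of the largest simplex spanned by $N$ normal points.

### 3.4 Subdata based on an optimal bounded approximate design

Now consider the $D$-criterion in the regime
$$p/n\to\gamma\in(0,1],\qquad (\log N)/p\to c\in(0,\infty), \tag{4}$$
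in which Assumption 1 holds. For orientation, $N=10^5$ and $p=10$ give $(\log N)/p\approx1.15$. With $f(x)=(1+x)\log(1+1/x)-1$, define
$$b(\gamma,c)=\inf_{\tau>0}\Big\{\frac{2c}\tau+\int_0^1f\Big(\frac{1-\gamma u}\tau\Big)du\Big\},\qquad m(\gamma)=-\int_0^1\log(1-\gamma u)\,du .$$
Differentiation gives $b(0,c)=\log\rho$, where $\rho=\rho(c)>1$ solves $\rho-1-\log\rho=2c$. Put $\Delta=b(\gamma,c)-b(0,c)$.

**Theorem 2.** *Assume (4), and let $\xi^*$ be a $D$-optimal bounded approximate design. Then $0<\Delta<m(\gamma)$, and*

*(a) $\operatorname{Eff}(S_0)\to e^{-b(\gamma,c)}$ in probability;*

*(b) $\Phi(\xi^*)/\Phi(S_{\rm opt})\to e^{\Delta-m(\gamma)}$ in probability;*

*(c) $\max\{\operatorname{Eff}(S):S\subset\operatorname{supp}\xi^*,\ |S|=n\}\le e^{-\Delta}+o_P(1)$.*

*Moreover, $\Delta\to m(\gamma)$ as $c\to\infty$, and $m(1)=1$.*

Part (c) covers the rule of keeping the $n$ largest weights, every randomized rounding that stays in the support, and exhaustive search over the support. The approximate design concentrates on points of nearly maximal length and achieves balance through fractional weights. Exact subdata does better by giving up some length to obtain better directions, and the support is too small to supply these directions.

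## 4 Comparisons

Table 1 evaluates the limits in Theorem 2. The entries come from the formulas and not from simulation.

**Table 1.** Limiting $D$-efficiencies in percent, for $c=1$.

| $\gamma=\lim p/n$ | 0.1 | 0.5 | 1 |
|---|---|---|---|
| Efficiency of SRS | 21.5 | 18.4 | 10.9 |
| Upper bound for subdata in the support of $\xi^*$ | 97.1 | 83.0 | 49.2 |
| Lower bound that $\xi^*$ certifies for $S_{\rm opt}$ | 97.8 | 88.6 | 74.8 |

The last two rows tend to 100% as $\gamma\to0$. This agrees with the very high efficiencies that Yang et al. (2026) found for $p/n=0.01$.

Where the loss is largest, a simple method avoids most of it. For $n=p+1$, split the data into $n$ blocks of size $\lfloor N/n\rfloor$. Take any point of the first block. From each later block, take the point farthest from the affine hull of those already taken. This is a blockwise form of the classical greedy rule for large simplices (Khachiyan, 1995), and it needs $O(Np^2)$ operations.

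**Proposition 1.** *If $n=p+1$ and (4) holds, the greedy subdata has $D$-efficiency at least*
$$\exp\Big\{\int_0^1\log\rho(c/u)\,du-b(1,c)\Big\}-o_P(1).$$

For $c=1$ the integral is about $2.206$ and $b(1,1)\approx2.215$. The greedy subdata is thus about 99% efficient or better, while no subdata in the support of $\xi^*$ reaches 50%. The approximate design cannot certify an efficiency above 75% for any subdata in this setting.

## 5 Discussion

For normal features, the value of an NP-hard selection problem reduces to a tail quantile for one random sample, whatever the criterion. This provides a benchmark where bounded approximate designs do not, and it shows that their failure for small subdata affects both the efficiency bound and the selected points.

Several limitations remain. First, the results are asymptotic, and convergence is slow because it is governed by $\log(N/n)$. For $N=10^5$, $n=1000$ and $p=10$, Corollary 1 puts the efficiency of SRS at about one third, whereas Yang et al. (2026) find 42%. Their bounds should be preferred whenever they are close together.

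Second, the proof uses normality and the first-order linear model through rotation invariance. It does not cover generalized linear models. Third, we do not know whether the terms $\log\log n$ and $\log^2g$ in Assumption 1 are necessary.

Finally, Theorem 1 determines a value and does not give a fast way to attain it. Whether a polynomial-time method can have efficiency tending to one under (4) is left open.

## A Technical appendix

If $\Phi$ is a criterion and $A$ is nonsingular, then $M\mapsto\Phi(AMA^T)$ is a criterion. We may therefore take $\mu=0$ and $\Sigma=I$. A triangular standardization multiplies each determinant criterion by a constant and makes $\Phi_0=1$. It changes neither the $D$-optimal weights nor the greedy subdata.

For an $n\times p$ matrix $X$, let $M(X)$ be the information matrix of its rows, and let $X_c$ be $X$ with its columns centered. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Sample covariances have divisor $n$. Positive constants $C$, $C_\varepsilon$ and $c_\delta$ may change between lines and never depend on $\Phi$. Asymptotic inequalities are asserted for all large $N$, and "with high probability" means with probability tending to one.

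### A.1 Proofs of Lemma 1 and Lemma 2

We use the spread lemma in the form of Mossel et al. (2022, Theorem 1.2). There is an absolute constant $C_0$ for which the following holds. Let $\mathbf A$ be a random subset of a finite set, of size at most $n$, where $n\ge2$. Suppose that $P(J\subset\mathbf A)\le R^{-|J|}$ for all $J$, where $R>1$. Retain each element of the finite set independently, with a common probability of at least $C_0(\log n)/R$. Then, with probability at least $0.9$, the retained set contains a possible value of $\mathbf A$.

*Proof of Lemma 1.* Cut each coordinate axis at its $q$-quantiles, giving $q^p$ cells of equal probability. Call an $n$-tuple of cells good if the cells are distinct and their product lies in $\mathcal U$. As $q\to\infty$, the cell containing a given point shrinks to that point. Since $\mathcal U$ is open and $Q$ is absolutely continuous, the cells of the rows of $X\sim Q$ are good with probability at least $1/2$ for large $q$.

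Condition on this event, and let $\mathbf A$ be the set of these cells. For a set $J$ of $r\ge1$ cells, (3) gives
$$P(J\subset\mathbf A)\le2n^r(\kappa q^{-p})^r\le R^{-r},\qquad R=q^p/(2n\kappa).$$
Draw a Poisson number of points from $\pi$, with mean $4C_0\kappa n\log n$. The cells are hit independently, each with probability $1-\exp(-2C_0(\log n)/R)$. This is at least $C_0(\log n)/R$ for large $q$. So all cells of some good tuple are hit with probability at least $0.9$.

The Poisson number exceeds four times its mean with probability at most $1/4$. Thus $\lceil16C_0\kappa n\log n\rceil$ points succeed with probability greater than $1/2$. Repeat this $k$ times independently. ∎

*Proof of Lemma 2.* Let $\tilde X$ be the matrix in the statement and fix a set $I$ of rows. The variable $D=\prod_{i\in I}Z_i(\tau_i)^{-1}$ is the stochastic exponential that removes the drift from these rows. For bounded continuous $h\ge0$,
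$$E[D\,h(\tilde X_I)]\le E\,h(B_I(1)).$$
Indeed, Girsanov's theorem gives equality if $\int_0^T\|v_t\|_F^2dt$ is bounded, and the general case follows by stopping and Fatou's lemma. Since $D\ge\kappa^{-|I|}$, (3) follows. ∎

### A.2 Proof of Theorem 1

We need two more lemmas. The first shows that relaxing the target slightly gains a fixed fraction of the log probability, and also bounds the information matrix from below.

**Lemma 3.** *There is an absolute constant $c_0>0$ such that, for $\varepsilon\in(0,1/2)$, all $a>0$ and all large $n$,*
$$P\Big\{\Phi(S_0)\le\frac a{1-\varepsilon},\ \ M(S_0)\succeq c_0\varepsilon g^{-2}I\Big\}\ge e^{-C_\varepsilon n}F(a)^{1-\varepsilon/2}.$$

*Proof.* Let $\bar x$ and $\Omega$ be the mean and covariance of $S_0$. They are independent, and $n\Omega$ is Wishart with $n-1$ degrees of freedom.

By Rudelson and Vershynin (2009, Theorem 1.1), the smallest singular value of an $(n-1)\times p$ standard normal matrix exceeds a constant multiple of $\sqrt{n-1}-\sqrt{p-1}$ with probability at least $3/4$. This difference is at least $\sqrt n/(2g)$. Also, $|\bar x|\le2$ with probability at least $3/4$. Since
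$$M(S_0)=\begin{pmatrix}1&0\\ \bar x&I\end{pmatrix}\begin{pmatrix}1&0\\0&\Omega\end{pmatrix}\begin{pmatrix}1&\bar x^T\\0&I\end{pmatrix},$$
the set $\mathcal W_1=\{M\succeq c_0g^{-2}I\}$ has probability at least $1/2$ for a suitable $c_0$.

Let $P$ denote the law of $M(S_0)$, and let $\tilde P$ be the law obtained by giving $n\Omega$ one more degree of freedom. This adds a nonnegative definite matrix to $M$. Hence $\tilde P(\mathcal W_1)\ge1/2$ and $\tilde P(\mathcal W_0)\ge F(a)$, where $\mathcal W_0=\{\Phi\le a\}$.

On the positive definite matrices with upper left entry one, $\tilde P$ has density proportional to
$$\det(M)^{(n-p-1)/2}\exp(-n\operatorname{tr}M/2),$$
which is log-concave. By (1), the event $\mathcal D$ in the lemma contains $(1-\varepsilon)\mathcal W_0+\varepsilon\mathcal W_1$. The inequality of Prékopa (1973) gives
$$\tilde P(\mathcal D)\ge\tilde P(\mathcal W_0)^{1-\varepsilon}\tilde P(\mathcal W_1)^\varepsilon\ge F(a)^{1-\varepsilon}/2 .$$

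Finally, $d\tilde P/dP$ is proportional to $\det(\Omega)^{1/2}$. By Bartlett's decomposition, it is a product of $p$ independent chi variables, each divided by its mean. Its $L^r(P)$ norm is therefore at most $C_r^p$. Hölder's inequality with $r=1+2/\varepsilon$ gives $P(\mathcal D)\ge e^{-C_\varepsilon n}\tilde P(\mathcal D)^{1+\varepsilon/2}$. The result follows because $(1-\varepsilon)(1+\varepsilon/2)\le1-\varepsilon/2$. ∎

The second lemma is the exact design used for the large singular values.

**Lemma 4.** *Let $\delta\in(0,1)$ and $1\le d\le\delta n/8$. Suppose that $n$ points of $\mathbb R^d$ have mean $\bar u$, nonsingular covariance $\Omega$ and mean squared length $R^2$. Then there are points $u_1,\ldots,u_n$ with the same mean and covariance such that, for all $i$,*
$$|u_i|^2\le(1+\delta)R^2,\qquad (u_i-\bar u)^T(n\Omega)^{-1}(u_i-\bar u)\le\frac{16d}{\delta n}.$$

*Proof.* Put $\eta=\delta R^2$, $R_1^2=R^2+\eta$ and $w=R_1^2-|\bar u|^2=\operatorname{tr}\Omega+\eta$. Let $\theta_j$ be the eigenvalues of $\Omega$, with orthonormal eigenvectors $q_j$, and set
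$$n_j=\big\lceil\{n\theta_j+n\eta/(2d)+R_1^2\}/w\big\rceil .$$
Since $w\le R_1^2$ and $2dR_1^2\le n\eta/2$, we have $\sum_jn_j\le n$.

Fix $j$. The set $\{y:|\bar u+yq_j|\le R_1\}$ is an interval $[-\alpha,\beta]$ with $\alpha\beta=w$ and $\alpha+\beta\le2R_1$. Take a vertex $y$ of the polytope $\{y\in[-\alpha,\beta]^{n_j}:\sum_iy_i=0\}$. At most one of its coordinates is not an endpoint, so
$$n_jw-\sum_iy_i^2=\sum_i(y_i+\alpha)(\beta-y_i)\le R_1^2 .$$
Thus $\sum_iy_i^2\ge n\theta_j+n\eta/(2d)$. As $y_i^2\le4R_1^2\le8R^2$, we also get $\max_iy_i^2/\sum_iy_i^2\le16d/(\delta n)$.

Shrink $y$ until $\sum_iy_i^2=n\theta_j$, which leaves this ratio unchanged, and use the points $\bar u+y_iq_j$. Do this for each $j$, and place all remaining points at $\bar u$. ∎

*Proof of Theorem 1.* It suffices to treat an arbitrary sequence of criteria. Fix $\varepsilon\in(0,1/2)$. Assumption 1 gives $n\to\infty$, $\ell\to\infty$ and $L\sim n\ell$.

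For $a=(1-\varepsilon)^2\varphi^*$, the probability in Lemma 3 is less than $e^{-L}$ by (2). Hence $F(a)=o(e^{-L})$. By a union bound, $\Phi(S_{\rm opt})>(1-\varepsilon)^2\varphi^*$ with high probability.

For the other direction, put
$$\lambda=\log(\ell g),\qquad \sigma=e^{-\lambda}=1/(\ell g),\qquad \delta=\varepsilon/30 .$$
By Assumption 1, $\lambda^2=o(\ell)$ and $\lambda=o(n)$. Choose $\omega\to\infty$ so slowly that $\omega^3\lambda^2=o(\ell)$ and $\omega^2\lambda=o(n)$. Put $K=\ell/(\omega^2\lambda)$, so that $K/\lambda\to\infty$.

Since $F(\varphi^*)\ge e^{-L}$, Lemma 3 shows that
$$\mathcal A_0=\{X:\Phi(M(X))\le\varphi^*/(1-\varepsilon),\ \ M(X)\succeq c_0\varepsilon g^{-2}I\}$$
has standard normal probability at least $\exp\{-(1-\varepsilon/2+o(1))n\ell\}$. We will construct random matrices $X\in\mathcal A_0$ and $\tilde X$ such that
$$\|\tilde X-X\|=O_P(\sigma\sqrt n),\qquad \tilde X\text{ has a $\kappa$-bounded law with }\log\kappa\le(1-\varepsilon/4)\ell. \tag{5}$$

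This is enough. The smallest singular value of $(\mathbf 1,X)$ is at least $\sqrt{c_0\varepsilon n}/g$, so (5) implies $M(\tilde X)\succeq(1-o_P(1))M(X)$. With high probability, $\tilde X$ then lies in the open set where $\Phi<\varphi^*/(1-\varepsilon)^2$. Also $N/(\kappa n\log n)\ge e^{\varepsilon\ell/4}/\log n\to\infty$. Lemma 1 gives $\Phi(S_{\rm opt})<\varphi^*/(1-\varepsilon)^2$ with high probability.

**Step 1: separating the large singular values.** The set $\{\|X\|\le3\sqrt n\}$ has probability at least $1/2$. By Gaussian concentration, the matrices at Frobenius distance more than $2\sqrt L$ from it have probability at most $e^{-2L}$. Remove them from $\mathcal A_0$.

Every remaining $X$ has $\|X\|\le C\sqrt{n\ell}$. The number $d$ of singular values of $X_c$ above $\sqrt{Kn}$ satisfies $d(\sqrt K-3)^2n\le4L$. Thus $d\le C\omega^2\lambda$, and
$$d=o(n),\qquad \omega d\lambda=o(\ell). \tag{6}$$

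The $p\times d$ matrices with orthonormal columns have a $(1/\ell)$-net in operator norm of size at most $(3\ell)^{pd}=e^{o(n\ell)}$. For a value of $d$ and a member $V$ of this net, let $\mathcal A$ consist of those remaining $X$ for which $X_c$ has exactly $d$ singular values above $\sqrt{Kn}$, and the corresponding right singular subspace has an orthonormal basis $V_0$ with $\|V_0-V\|\le1/\ell$. By the pigeonhole principle, we can fix $d$ and $V$ such that
$$P(\mathcal A)\ge\exp\{-(1-\varepsilon/2+o(1))n\ell\}. \tag{7}$$
The set $\mathcal A$ is invariant under $X\mapsto OX$ for every orthogonal $O$ with $O\mathbf 1=\mathbf 1$.

Complete $V$ to an orthogonal matrix $(V,V_\perp)$, and identify $X$ with $(U,Y)=(XV,XV_\perp)$. If $d=0$ or $d=p$, the missing block and the steps concerning it are omitted. Let $\Pi_0$ and $\Pi_1$ be the projections of $\mathbb R^n$ on the span of $\mathbf 1$ and on the column space of $U_c$. Put $\Pi_2=I-\Pi_0-\Pi_1$. We claim that, on $\mathcal A$,
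$$\|Y\|\le C\sqrt{n\ell},\qquad\|\Pi_1Y\|\le C\sqrt n,\qquad\|\Pi_2Y\|\le C\sqrt{Kn}. \tag{8}$$

The first bound is clear. Since $\|V_0^TV_\perp\|\le1/\ell$, we have $\|Y_c\|\le\sqrt{Kn}+\|X_c\|/\ell$, which gives the third.

For the second, the smallest singular value of $U_c$ is at least $\sqrt{Kn}-\|X_c\|/\ell\ge\sqrt n$. With $W=X_c^TX_c$,
$$U_c^TY=(V-V_0)^TWV_\perp+(V_0^TWV_0)V_0^TV_\perp .$$
This matrix has norm at most $2\|W\|/\ell\le Cn$, which proves (8).

**Step 2: fixing and balancing $U$.** Under the standard normal law, $E\exp\{(1-\delta)\|U\|_F^2/2\}=\delta^{-nd/2}=e^{o(n\ell)}$. By (7) and Fubini's theorem, there is a value of $U$ whose section $\mathcal B=\{Y:(U,Y)\in\mathcal A\}$ has probability $e^{-na}$, where $a\ge0$ satisfies
$$a+(1-\delta)R^2/2\le(1-\varepsilon/2+o(1))\ell,\qquad R^2=\|U\|_F^2/n. \tag{9}$$
In particular, $a\le\ell$ and $R^2\le3\ell$.

Apply Lemma 4 to the rows of $U$, obtaining $U'$. The matrices $(\mathbf 1,U)$ and $(\mathbf 1,U')$ have the same Gram matrix. Hence $U'=OU$ for an orthogonal $O$ that fixes $\mathbf 1$. The section at $U'$ is $O\mathcal B$, which has the same probability as $\mathcal B$. We may therefore assume that the rows $u_i$ of $U$ and the coordinate vectors $e_i$ of $\mathbb R^n$ satisfy
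$$|u_i|^2\le(1+\delta)R^2,\qquad|\Pi_1e_i|^2\le16d/(\delta n). \tag{10}$$
From now on, $U$ and the three projections are fixed.

Form $\tilde U$ by adding to each row of $U$ an independent vector that is uniform on $[0,\sigma/\sqrt d]^d$. Then $\|\tilde U-U\|\le\sigma\sqrt n$. The $i$th row has density at most $(\sqrt{2\pi d}/\sigma)^d\exp\{(|u_i|+\sigma)^2/2\}$ relative to the standard normal law. By (6) and (10), the law of $\tilde U$ is $\kappa_1$-bounded with
$$\log\kappa_1=(1+\delta)R^2/2+o(\ell). \tag{11}$$

**Step 3: steering into $\mathcal B$.** Let $Y$ be standard normal conditioned on $\mathcal B$. Let $\beta_t$ be an independent standard Brownian bridge of the same shape, and put $Y_t=tY+\beta_t$. This is Brownian motion conditioned to end in $\mathcal B$.

Let $h(t,y)$ be the probability that an unconditioned Brownian motion at $y$ at time $t$ ends in $\mathcal B$. By Doob's transform, $Y_t=B_t+\int_0^tv_r\,dr$, where $B$ is a Brownian motion in the filtration of $(Y_t)$ and
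$$v_t=\nabla\log h(t,Y_t)=E\Big[Y-\frac{\beta_t}{1-t}\ \Big|\ Y_t\Big].$$
By Itô's formula, for $t<1$,
$$\int_0^t\langle v,dB\rangle+\frac12\int_0^t\|v\|_F^2=\log\frac{h(t,Y_t)}{h(0,0)}\le na. \tag{12}$$
Since $E\|\beta_t\|^2\le Cn(1-t)$, Jensen's inequality gives, for any fixed projection $\Pi$,
$$E\|\Pi v_t\|^2\le2\sup_{Y\in\mathcal B}\|\Pi Y\|^2+\frac{Cn}{1-t}. \tag{13}$$

Put $T=1-\sigma^2$, and let $\mathcal G$ be the event that
$$\int_0^T\|v\|_F^2\le2n(a+\delta\ell),\qquad\int_0^T\|\Pi_1v\|^2\le\omega\lambda n,\qquad\int_0^T\|\Pi_2v\|^2\le\omega Kn .$$
The last two inequalities hold with high probability by (8), (13) and Markov's inequality. For the first, the exponential supermartingale inequality gives
$$-\int_0^T\langle v,dB\rangle\le\frac\delta4\int_0^T\|v\|_F^2+n$$
with probability at least $1-e^{-\delta n/2}$. Together with (12), this yields $\int_0^T\|v\|_F^2\le2n(a+1)/(1-\delta/2)\le2n(a+\delta\ell)$. Thus $P(\mathcal G)\to1$.

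**Step 4: the rows share the cost evenly.** Define the Hilbert seminorm $|y|_v=(\int_0^T|v_t^Ty|^2dt)^{1/2}$ on $\mathbb R^n$. Let $\mathcal E_i=|e_i|_v^2$ be the energy of row $i$.

Consider the group of orthogonal matrices that fix the range of $\Pi_0+\Pi_1$ pointwise. It fixes $\mathbf 1$ and $U$, and so preserves $\mathcal B$. For $O$ in this group, $(Ov_t)$ has the same law as $(v_t)$, and the three integrals defining $\mathcal G$ are unchanged.

Take $O$ Haar distributed and independent of $v$. Jointly with the indicator of $\mathcal G$, the variable $\mathcal E_i^{1/2}$ then has the law of
$$|\Pi_0e_i+\Pi_1e_i+w|_v .$$
Here $w$ is independent of $v$ and uniform on the sphere of radius $|\Pi_2e_i|\le1$ in the range of $\Pi_2$. That range has dimension $n-d-1\sim n$.

Fix $v$ in $\mathcal G$. By (10) and (6), $|\Pi_1e_i|_v^2\le16\omega d\lambda/\delta=o(\ell)$. Since $Ew=0$ and $\Pi_0e_i=\mathbf 1/n$,
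$$E_w|\Pi_0e_i+w|_v^2\le\frac1n\int_0^T\|\Pi_0v\|_F^2+\frac1{n-d-1}\int_0^T\|\Pi_2v\|_F^2\le(2+o(1))(a+\delta\ell).$$
The map $w\mapsto|\Pi_0e_i+w|_v$ is Lipschitz with constant $\sqrt{\omega Kn}$. Concentration on the sphere now gives, for all $i$ and $y\ge0$,
$$P\big(\mathcal E_i^{1/2}>\sqrt{2a+3\delta\ell}+y,\ \mathcal G\big)\le2\exp\{-y^2/(C\omega K)\}. \tag{14}$$

**Step 5: stopping the expensive rows.** Apply Lemma 2 to $v$ with $\log\kappa_2=a+3\delta\ell$, and call the resulting matrix $\tilde Y$. Its law is $\kappa_2$-bounded.

Suppose that $\tau_i<T$ and $\mathcal E_i\le2a+4\delta\ell$. Then the martingale $\int v_i\cdot dB_i$ has reached $\delta\ell$ with quadratic variation at most $3\ell$. This has probability at most $e^{-\delta^2\ell/6}$.

If instead $\mathcal E_i>2a+4\delta\ell$, then $\mathcal E_i^{1/2}$ exceeds $\sqrt{2a+3\delta\ell}$ by at least $\delta\sqrt\ell/4$. Integrating (14) and using $\ell/(\omega K)=\omega\lambda$, we obtain from the two cases
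$$E\big[\mathcal E_i\,1\{\tau_i<T\}\,1_{\mathcal G}\big]\le C\ell\,e^{-c_\delta\omega\lambda}\le\sigma^2. \tag{15}$$

The difference $Y-\tilde Y$ is the sum of $\int_T^1v_t\,dt$ and the matrix with rows $\int_{\tau_i}^Tv_i\,dt$. By (8) and (13), the expected norm of the first term is at most $C\sigma^2\sqrt{n\ell}+C\sigma\sqrt n\le C\sigma\sqrt n$. The squared Frobenius norm of the second is at most $\sum_i\mathcal E_i1\{\tau_i<T\}$, which is $O_P(n\sigma^2)$ by (15). Hence $\|\tilde Y-Y\|=O_P(\sigma\sqrt n)$.

Take $X=(U,Y)$ and $\tilde X=(\tilde U,\tilde Y)$, with $\tilde U$ independent of $\tilde Y$. The law of $\tilde X$ is $\kappa_1\kappa_2$-bounded. By (9) and (11),
$$\log(\kappa_1\kappa_2)\le(1-\varepsilon/2+6\delta+o(1))\ell\le(1-\varepsilon/4)\ell .$$
This proves (5) and the theorem. ∎

### A.3 Proof of Corollary 1

Put $H(S)=-s\log\Phi(S)$. By Bartlett's decomposition, $H=H(S_0)$ is a sum of independent variables $\log(\chi^2_{n-j}/n)$ for $p-s<j\le p$. With $\Lambda(t)=\log Ee^{tH}$, we have $H^*=\inf_{t>0}(L+\Lambda(t))/t$. Moreover,
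$$\Lambda''(t)=\sum_j\psi'\big((n-j)/2+t\big),$$
where $\psi'$ is the trigamma function. This is decreasing, is at most $s/t$, and is equivalent to $s/t$ as $t\to\infty$.

It follows that $D(t)=t\Lambda'(t)-\Lambda(t)=\int_0^tu\Lambda''(u)\,du$ increases from $0$ to $\infty$, and that
$$t^2\Lambda''(t)/2\le D(t)\le st .$$
The infimum is attained at the $t$ with $D(t)=L$. For this $t$ we have $H^*=\Lambda'(t)$ and $\sqrt L/(st)\le L^{-1/2}\to0$.

Chernoff's inequality and a union bound give $P\{\max_SH(S)>H^*+\sqrt L/t\}\le e^{-\sqrt L}$. This proves one direction.

Under the law with density $e^{tH-\Lambda(t)}$, the variable $H$ has mean $H^*$ and variance at most $2L/t^2$. Chebyshev's inequality and a change of measure give
$$P\{H\ge H^*-2\sqrt L/t\}\ge\tfrac12e^{-L-2\sqrt L}.$$
By Lemma 3, $\varphi^*\le(1+o(1))e^{-H^*/s}/(1-\varepsilon)$ for every fixed $\varepsilon\in(0,1/2)$. Theorem 1 gives the other direction. For the full $D$-criterion, use $H(S)=\log\det M(S)$ in the same argument. ∎

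### A.4 Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Constants may now depend on $\gamma$ and $c$.

**Step 1: the optimal value.** Take $s=p$ in Section A.3. The bounds $0\le\psi'(x)-1/x\le1/x^2$ give
$$\Lambda(t)-t\Lambda'(0)=t\sum_{j=1}^pf\Big(\frac{n-j}{2t}\Big)+O(t\log p).$$
Also, $\Lambda'(0)=-pm(\gamma)+o(p)$ and $\Lambda''(0)=O(\log p)$. For $t=\tau n/2$ with $\tau$ fixed, we obtain
$$\frac{\Lambda(t)}{tp}\to-m(\gamma)+G_\gamma(\tau),\qquad G_\gamma(\tau)=\int_0^1f\Big(\frac{1-\gamma u}\tau\Big)du, \tag{16}$$
while $L/(tp)\to2c/\tau$.

The function $(L+\Lambda(t))/t$ is convex in $1/t$, and $2c/\tau+G_\gamma(\tau)$ tends to infinity at both ends of $(0,\infty)$. Hence the infima converge, and $H^*/p\to b(\gamma,c)-m(\gamma)$. By Corollary 1, $\log\Phi(S_{\rm opt})\to m(\gamma)-b(\gamma,c)$ in probability. Since $\log\Phi(S_0)\to m(\gamma)$, part (a) follows.

The function $f$ is strictly decreasing, and $f(x)+\log x$ is strictly increasing. Thus $G_0<G_\gamma<G_0+m(\gamma)$. As the infima are attained, $0<\Delta<m(\gamma)$.

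When $c\to\infty$, the minimizing $\tau$ tends to infinity, because $2c/\tau\le b(\gamma,c)=O(\log c)$. Since $f(x)+\log x\to-1$ as $x\to0$, we have $G_\gamma(\tau)-G_0(\tau)\to m(\gamma)$. Therefore $\Delta\to m(\gamma)$.

**Step 2: the approximate design.** For fixed $r>1$,
$$P(\chi^2_p\ge rp)=\exp\{-p(r-1-\log r)/2+o(p)\}. \tag{17}$$
So the $p^2$ largest values of $|x_i|^2$ are all $(1+o_P(1))\rho p$. The directions of these points are independent, uniform, and independent of their lengths. The design with equal weights on them is feasible, and its covariance is $\rho I+o_P(1)$ in operator norm.

Let $\bar x$ and $\Omega$ be the mean and covariance of $\xi^*$. We conclude that
$$\log\det\Omega\ge p\log\rho-o_P(p),\qquad\operatorname{tr}\Omega+|\bar x|^2\le\rho p+o_P(p).$$
The inequality of arithmetic and geometric means gives $\log\Phi(\xi^*)\to-\log\rho$, which proves (b). For the eigenvalues $\theta_j$ of $\Omega$, the two bounds also give
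$$\sum_{j=1}^p\Big(\frac{\theta_j}\rho-1-\log\frac{\theta_j}\rho\Big)+\frac{|\bar x|^2}\rho=o_P(p). \tag{18}$$

**Step 3: locating the support.** By the equivalence theorem (Yang et al., 2026, Theorem 2), there is a number $\zeta$ such that $(x_i-\bar x)^T\Omega^{-1}(x_i-\bar x)$ is at least $\zeta$ when $w_i>0$ and at most $\zeta$ when $w_i<1/n$. Since $N-n\ge2$, we have $\zeta>0$.

Put $A=(\zeta\Omega)^{-1/2}$ and $\mathcal D=\{x:|A(x-\bar x)|>1\}$. At most $n$ data points lie in $\mathcal D$. Sets defined by one quadratic inequality have VC dimension $O(p^2)$. The relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1) implies that, with high probability, every such set has probability at most twice its empirical frequency plus $Cp^2(\log N)/N$. Hence
$$N\pi(\mathcal D)\le Cp^3. \tag{19}$$
The set $\mathcal D$ contains the complement of a slab of half-width $1/\|A\|$. So (19) forces $\|A\|\le(cp)^{-1/2}$.

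Fix $\varepsilon\in(0,1/4)$. By (18), $|A\bar x|=o_P(1)$. Also by (18), for any fixed $\varepsilon'>0$ there is a nonrandom $k=o(p)$, with $k\ge1$, such that with high probability at most $k$ eigenvalues $\theta_j$ differ from $\rho$ by more than $\varepsilon'$. Then $\sqrt pA$ is within $C\varepsilon'$ of a matrix $\alpha I+V_1V_2^T$, where $V_1$ and $V_2$ are $p\times k$ and $\alpha,\|V_1\|,\|V_2\|\le C$.

Such matrices have an $\varepsilon'$-net of size $(C/\varepsilon')^{2pk+1}=e^{o(p^2)}$. Taking $\varepsilon'$ small and rescaling, we obtain a nonrandom family of $e^{o(p^2)}$ matrices $\tilde A$ of this form. With high probability, one of them satisfies
$$\big||A(x-\bar x)|-|\tilde Ax|\big|\le\varepsilon\qquad\text{whenever }|x|^2\le8\rho p .$$
For this $\tilde A$, the support of $\xi^*$ lies in
$$\mathcal K=\{x:|\tilde Ax|\ge1-\varepsilon,\ \ |x|^2\le(1+\varepsilon)\rho p\}.$$
Since $(1+4\varepsilon)(1-\varepsilon)>1+\varepsilon$, we have $(1+4\varepsilon)\mathcal K\subset\mathcal D$. This dilation reduces the normal probability of $\mathcal K$ by a factor of at most $e^{C\varepsilon p}$. By (19),
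$$N\pi(\mathcal K)\le e^{C\varepsilon p}. \tag{20}$$
Thus, with high probability, the support lies in one of $e^{o(p^2)}$ nonrandom sets $\mathcal K$ that satisfy (20).

**Step 4: subdata within these sets.** Fix such a $\mathcal K$. Let $E$ be a subspace of dimension $2k$ containing the columns of $V_1$ and $V_2$, and put $p'=p-2k$. The set $\mathcal K$ is invariant under rotations of $E^\perp$.

Take $n$ independent normal points conditioned to lie in $\mathcal K$. The directions $u_i$ of their projections on $E^\perp$ are independent and uniform. Fischer's inequality, applied to the blocks for the intercept, $E$ and $E^\perp$, gives
$$\det M\le\Big(\frac{\rho p}k\Big)^{2k}\Big(\frac{(1+\varepsilon)\rho p}{p'}\Big)^{p'}\det\Big(\frac{p'}n\sum_iu_iu_i^T\Big).$$
The product of the first two factors is at most $\exp\{p(\log\rho+\varepsilon+o(1))\}$.

Multiplying the $u_i$ by independent $\chi_{p'}$ variables makes them standard normal. All these multipliers exceed $\sqrt{p'}$ with probability at least $4^{-n}$. So an upper tail probability for the last determinant is at most $4^n$ times the corresponding probability for $\det(W/n)$, where $W$ is Wishart of order $p'$ with $n$ degrees of freedom.

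The limit (16) applies to $\log\det(W/n)$, and $G_\gamma(\tau)\to0$ as $\tau\to0$. For fixed $\delta>0$, Chernoff's inequality with a small $\tau$ therefore gives
$$P\{\log\det M>p(\log\rho-m(\gamma)+\varepsilon+\delta)\}\le e^{-c_\delta p^2},$$
where $c_\delta$ does not depend on $\varepsilon$.

By (20), the expected number of pairs consisting of a set $\mathcal K$ and subdata in $\mathcal K$ that exceeds this level is at most
$$\exp\{o(p^2)+C\varepsilon pn-c_\delta p^2\}.$$
This tends to zero when $\varepsilon$ is small enough. Since $\delta$ is arbitrary, $\log\Phi(S)\ge m(\gamma)-\log\rho-o_P(1)$ uniformly over subdata in the support. Together with Step 1, this proves (c). ∎

*Proof of Proposition 1.* For the greedy subdata, $\det(nM)=\prod_{\nu=1}^pd_\nu^2$. Here $d_\nu$ is the distance from the new point to the current affine hull, at the step where that hull has codimension $\nu$.

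Given the past, the squared distances in the next block are independent noncentral $\chi^2_\nu$ variables. These are stochastically at least as large as central ones. By (17), for fixed $\varepsilon>0$ and with high probability,
$$d_\nu^2\ge(1-\varepsilon)\,\nu\,\rho(cp/\nu)\qquad\text{for all }\varepsilon p\le\nu\le p .$$
The sum $\sum_{\nu<\varepsilon p}\log(d_\nu^2/\nu)$ is stochastically at least a sum of independent variables $\log(\chi^2_\nu/\nu)$, which is $O_P(\log p)$. Letting $\varepsilon\to0$ gives
$$\frac1p\log\det M\ge-1+\int_0^1\log\rho(c/u)\,du-o_P(1).$$
By Step 1 of the preceding proof, $p^{-1}\log\det M(S_{\rm opt})\to b(1,c)-1$ in probability. The result follows. ∎
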